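\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Stakes for Audited Performative Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert forecasts a one-time event with $n$ outcomes. The published forecast changes the outcome distribution through an $L$-Lipschitz map that only the expert knows. We determine how large the payments must be to make the forecast $\eps$-accurate, when the user can audit the expert by publishing something else with probability $a$. For every fixed $L>1$ and all $n\ge3$, the optimal range of payments is $\Theta(1/\eps)^n/a$. The lower bound holds for all mechanisms, and an exponential cost remains even if fines are unlimited. For $L\le1$ and fixed $\eps$ and $a$, the optimal range is instead a power of $\log n$. The exponent has order $\log(1/\eps)$ for $0<L<1$ and order $1/\eps$ for $L=1$.
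\end{abstract}

\section{Introduction}

A forecast of an election or a bank run can change the event that it describes. An expert who is paid by a proper scoring rule can then profit by steering the event, at some expense to accuracy.

\citet{chan} proved this for two models of binary prediction and proposed a remedy: pay the expert a fixed salary, and impose a fine $c$ with a probability that grows with the error of the forecast. If that probability is the squared error, then $c=\eps^{-2}$ makes an error of $\eps$ cost one unit. As Chan points out, however, such an audit presupposes knowledge of the true probability.

A user without that knowledge can only choose what to publish and then watch what happens, once. If the user always publishes the expert's forecast, no proper scoring rule guarantees high accuracy with three outcomes \citep{oesterheld}. If the user sometimes publishes a different forecast, the expert's claims about its effects can be tested. We call this experiment an audit. Rare audits make honesty attainable in principle, but they may leave an incentive too faint to outweigh the expert's other interests. What matters is therefore the size of $c$.

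We determine this size, optimizing over all report formats, audit distributions and payment rules. Let $L$ bound how fast the outcome distribution moves with the forecast.

\textbf{(1) If the world can amplify a change in the forecast ($L>1$), honesty is exponentially expensive.} With $n\ge3$ outcomes and audit probability $a$, the least range of payments $c^*$ satisfies
\[
\frac1a\Big(\frac{\kappa_L}{\eps}\Big)^{n}\;\le\;c^*\;\le\;\frac1a\Big(\frac{CL}{\eps}\Big)^{n}
\qquad(\eps\le\kappa_L),
\]
where $C$ is absolute and $\kappa_L>0$ depends only on $L$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Unlimited fines do not remove the cost. The expert's \emph{expected} reward must vary between environments by at least $(\kappa_L/\eps)^{n-1}$, which rules out anything like a fixed salary.

\textbf{(2) If it cannot ($L\le1$), the cost is polylogarithmic in $n$.} For fixed $\eps$ and $a$ and large $n$, it is $(\log n)^{\Theta(\log(1/\eps))}$ when $0<L<1$ and $(\log n)^{\Theta(1/\eps)}$ when $L=1$ (Theorem~\ref{thm:weak}).

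For binary events and $L\ge1$, the order $\eps^{-n}/a$ remains correct unless $a$ is exponentially small (Proposition~\ref{prop:binary}). An uninformed auditor with constant $a$ thus matches Chan's informed auditor, up to a constant factor, for two outcomes. When $L>1$, this fails for every larger number of outcomes.

\section{Formal Model}

\subsection{Performativity}

Let $\Delta$ be the set of distributions on $n\ge2$ outcomes, with the total variation distance $\|p-q\|=\frac12\sum_i|p_i-q_i|$. A \emph{model} is a map $\phi:\Delta\to\Delta$. If $p$ is published, the outcome $x$ is drawn from $\phi(p)$. The expert knows $\phi$. The user knows only that $\phi$ belongs to the convex set $\Phi_L$ of $L$-Lipschitz models. We write $\|\phi-\psi\|_\infty=\sup_p\|\phi(p)-\psi(p)\|$.

As in \citet{oesterheld}, a forecast is accurate if it describes the world that its publication creates. For a tolerance $\eps\in(0,1)$, the accurate forecasts are
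\[
\Fix\phi=\{p\in\Delta:\|\phi(p)-p\|\le\eps\}.
\]
This set is nonempty by Brouwer's theorem. Chan's drift model is $\phi(\hat p)=\alpha\hat p+(1-\alpha)p$. For $\alpha<1$, its only exact fixed point is the undisturbed probability $p$.

\subsection{Auditing}

An \emph{audited scoring rule} has an arbitrary set of messages. For each message $m$, it specifies a distribution $\pi_m$ on $\Delta$ and a bounded measurable payment function $f(m,\cdot,\cdot)$. The expert sends $m$, the user publishes $p\sim\pi_m$, a single outcome $x\sim\phi(p)$ occurs, and the expert receives $f(m,p,x)$.

A message could be a forecast, a whole model, or a strategy for answering the user's questions. Payments may also depend on the user's coin flips, since replacing them by their conditional means given $(m,p,x)$ preserves incentives and does not enlarge their range.

\subsection{Expected Reward}

The expected reward of a message, and the best available reward, are
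\[
r_\phi(m)=\E_{p\sim\pi_m}\E_{x\sim\phi(p)}f(m,p,x),\qquad V(\phi)=\sup_m r_\phi(m).
\]
We require $V$ to be finite on $\Phi_L$. Since $r_\phi(m)$ is affine in $\phi$, the function $V$ is convex.

An expert may care about things besides payment, or may optimize imperfectly. We choose the unit of payment so that these effects amount to less than one.

\begin{definition}\label{def:ic}
Let $a\in[0,1/3]$. An audited scoring rule is \emph{incentive-compatible} if, for every $\phi\in\Phi_L$ and every message $m$,
\[
r_\phi(m)>V(\phi)-1\quad\Longrightarrow\quad\pi_m(\Fix\phi)\ge1-a.
\]
Its \emph{stake} is $c=\sup f-\inf f$, which may be infinite. Its \emph{rent} is $\rho=\sup_{\Phi_L}V-\inf_{\Phi_L}V$.
\end{definition}

The probability $a$ is the budget for audits and any other inaccurate publications. If the expert is to break even in every model, the user's worst-case expected payment is at least $\rho$. Clearly $\rho\le c$.

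Let $c^*$ and $\rho^*$ be the infima of $c$ and $\rho$ over incentive-compatible rules. They depend on $n,L,\eps$ and $a$. Equivalently, $1/c^*$ is the strongest incentive for accuracy that payments in $[0,1]$ can guarantee.

\section{Strong Performativity Forces Exponential Stakes}

We begin with two constraints on any incentive-compatible rule. A \emph{martingale of models} is an adapted sequence $\phi_0,\dots,\phi_N\in\Phi_L$ on a finite filtered probability space, with $\phi_0$ deterministic, such that $\phi_i(p)$ is a martingale for each $p$. One can think of it as the beliefs of an expert who is gradually learning. The first lemma says that each forced change of forecast costs the user one unit.

\begin{lemma}\label{lem:mart}
If a martingale of models always satisfies $\Fix\phi_i\cap\Fix\phi_{i+1}=\emptyset$ for $0\le i<N$, then $\E V(\phi_N)\ge V(\phi_0)+N$. In particular, $\rho\ge N$.
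\end{lemma}
\begin{proof}
Condition on the history at time $i$. For $\delta\in(0,1)$, choose $m$ with $r_{\phi_i}(m)>V(\phi_i)-\delta$. Then $\pi_m(\Fix\phi_i)\ge1-a$, so $\pi_m(\Fix\phi_{i+1})\le a<1-a$. Definition~\ref{def:ic} gives $V(\phi_{i+1})\ge r_{\phi_{i+1}}(m)+1$. The conditional mean of the right side is $r_{\phi_i}(m)+1$. Let $\delta\to0$ and sum over $i$.
\end{proof}

The second lemma says that changing a model away from its accurate forecasts can lower the expert's reward only through audits.

\begin{lemma}\label{lem:audit}
Suppose that $c<\infty$ and that $\phi,\psi\in\Phi_L$ agree on $\Fix\phi$. Then $V(\phi)\le V(\psi)+ac\|\phi-\psi\|_\infty$.
\end{lemma}
\begin{proof}
If $r_\phi(m)>V(\phi)-1$, then
\[
r_\phi(m)-r_\psi(m)\le c\,\E_{p\sim\pi_m}\|\phi(p)-\psi(p)\|\le ac\|\phi-\psi\|_\infty.
\]
Now use $r_\psi(m)\le V(\psi)$ and take the supremum over such $m$.
\end{proof}

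Our plan is to force about $\eps^{-(n-1)}$ changes of forecast while moving the model by only $O(\eps)$. Lemma~\ref{lem:mart} then makes $V$ rise a great deal. Lemma~\ref{lem:audit} will let us return to the start while $V$ falls by only $O(ac\eps)$.

We build the martingale in a large cube $K=[0,H]^{1+d}$. Write its points as $z=(u,y)$, with \emph{height} $u\in\R$ and $y\in\R^d$. We use the norms
\[
|y|=\frac1d\sum_{i=1}^d|y_i|,\qquad |z|=|u|+|y|.
\]
A \emph{field} is a map $v:K\to\R^{1+d}$ with $z+v(z)\in K$ for all $z$. Its first coordinate is its \emph{vertical component}. It is \emph{$B$-regular} if it is $B$-Lipschitz and $|v|\le B$ everywhere.

\begin{proposition}\label{prop:fields}
There are absolute constants $B\ge200$ and $\eta\in(0,1/10)$ with the following property. Write $Z(v)=\{z:|v(z)|\le\eta\}$. For all $d\ge1$ and $H\ge B$, there is a martingale of fields $v_0,\dots,v_N$ on a finite probability space, with $v_0$ deterministic and $N\ge(H/B)^{d+1}$, such that always:
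\begin{enumerate}
\item[(i)] each $v_i$ is $B$-regular and has vertical component in $[-1,1]$;
\item[(ii)] each $Z(v_i)$ has diameter at most $B$, and $Z(v_i)\cap Z(v_{i+1})=\emptyset$;
\item[(iii)] the vertical component of $v_0$ is at least $1/2$ at all heights $u\le H-30$;
\item[(iv)] every point of $Z(v_N)$ has height in $[99,H-99]$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app}, and the idea is as follows. The field points upward, except near the top of the cube and in a thin tube where it points downward. The tube follows a known track that winds through the whole cube. Its exact position across the track is random and is revealed gradually. Along the unrevealed part, any given point is probably outside the tube, so the expected field still points upward. The expected field can therefore vanish only where the revealed part ends.

\begin{theorem}\label{thm:lower}
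There is an absolute constant $\kappa>0$ such that the following holds with $\kappa_L=\kappa\min\{L-1,1\}$. For all $L>1$, $n\ge3$, $\eps\le\kappa_L$ and $a\in[0,1/3]$,
\[
c^*\ge\frac1a\Big(\frac{\kappa_L}{\eps}\Big)^n,\qquad
\rho^*\ge\Big(\frac{\kappa_L}{\eps}\Big)^{n-1}.
\]
In particular, no finite stake suffices when $a=0$.
\end{theorem}

\begin{proof}
Set
\[
d=n-2,\qquad\theta=\frac{\min\{L-1,1\}}{12B},\qquad\kappa_L=\frac{\theta\eta}{40B},\qquad H=\frac{\theta\eta}{4\eps}\ge B.
\]

\emph{From fields to models.} Define an affine map $E:K\to\Delta$ by giving the first $d+1$ outcomes the probabilities
\[
\frac{u}{2H},\ \frac{y_1}{2dH},\ \dots,\ \frac{y_d}{2dH},
\]
and giving the last outcome the remainder. Define $P:\Delta\to K$ by $u=\min\{2Hp_1,H\}$ and $y_i=\min\{2dHp_{i+1},H\}$. Then $P\circ E$ is the identity, and
\begin{equation}\label{eq:EP}
\|Ez-Ez'\|\le\frac{|z-z'|}{2H},\qquad|Pp-Pp'|\le4H\|p-p'\|.
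\end{equation}
To a $5B$-regular field $v$ associate the model
\[
\phi_v(p)=(1-\theta)p+\theta E\big(Pp+v(Pp)\big).
\]
Its Lipschitz constant is at most $1+2\theta(1+5B)\le L$. The map $v\mapsto\phi_v$ is affine. By \eqref{eq:EP}, $\|\phi_v(p)-p\|\ge\theta|v(Pp)|/(4H)$, so
\begin{equation}\label{eq:zero}
p\in\Fix\phi_v\quad\Longrightarrow\quad Pp\in Z(v).
\end{equation}
Any two of these models are within $\delta=5B\theta/H=20B\eps/\eta$ of each other in $\|\cdot\|_\infty$.

Fix an incentive-compatible rule and let $W(v)=V(\phi_v)$, a convex function of $v$.

\emph{The reward must rise.} Let $(v_i^+)$ be the martingale of Proposition~\ref{prop:fields}. Let $(v_i^-)$ be its mirror image, obtained by replacing $u$ with $H-u$ and negating the vertical component. The mirror image also satisfies (i), (ii) and (iv), and $v_0^-$ has vertical component at most $-1/2$ at all heights $u\ge30$.

Let $W_0=\max\{W(v_0^+),W(v_0^-)\}$. By (ii) and \eqref{eq:zero}, Lemma~\ref{lem:mart} applies to both martingales. One of them therefore has a terminal value $v^*$ with
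\begin{equation}\label{eq:rise}
W(v^*)\ge W_0+N.
\end{equation}
Since $N\ge(H/B)^{n-1}\ge(\kappa_L/\eps)^{n-1}$, this proves the bound on the rent.

\emph{Returning to the start.} Suppose that $c<\infty$. By Lemma~\ref{lem:audit} and \eqref{eq:zero}, any two $5B$-regular fields satisfy
\begin{equation}\label{eq:cheap}
v=v'\text{ on }Z(v)\quad\Longrightarrow\quad W(v)\le W(v')+ac\delta.
\end{equation}
Let $b(u)\in[0,1]$ be a $1$-Lipschitz function of height that equals $1$ on $[99,H-99]$ and $0$ outside $[98,H-98]$. Define
\[
g^\pm=(1-b)\,v_0^\pm+b\,\big(v^*\pm(2,0)\big).
\]
These are $5B$-regular fields. Wherever $b>0$, the vertical component of $g^+$ is at least $1/2$ and that of $g^-$ is at most $-1/2$. Hence $b=0$ on $Z(g^\pm)$, and \eqref{eq:cheap} gives $W(g^\pm)\le W_0+ac\delta$.

By (iv), the average of $g^+$ and $g^-$ equals $v^*$ on $Z(v^*)$. Using \eqref{eq:cheap} again, and then convexity,
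\[
W(v^*)\le W\Big(\frac{g^++g^-}{2}\Big)+ac\delta\le W_0+2ac\delta.
\]
Comparison with \eqref{eq:rise} gives $ac\ge N/(2\delta)\ge(\kappa_L/\eps)^n$.
\end{proof}

\textbf{Does the cost come from a choice among distant self-fulfilling prophecies?} No. The proof uses incentive-compatibility only for the fields $v_i^\pm$ and $g^\pm$, whose sets $Z$ have diameter at most $B$. An accurate forecast $p$ lies within $\eps/\theta+5B/(2H)$ of $E(Pp)$. In each of these models, all accurate forecasts are thus within $O_L(\eps)$ of one another.

\textbf{Does it matter that the event happens only once?} Yes. Given two independent outcomes $x,x'$ under the same forecast $p$, the user could apply the unbiased divergence estimates of \citet{boeken}. With $e_x$ the unit vector of outcome $x$, the payment $-\frac{n}{4\eps^2}\langle e_x-p,e_{x'}-p\rangle$ has mean $-\frac{n}{4\eps^2}\|\phi(p)-p\|_2^2$. A stake of $n/\eps^2$ would then suffice without any audit.

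\section{Bounds on the Stakes under Weak Performativity}

When $L\le1$, a fixed point can be approximated by iteration. Each step of the iteration turns out to multiply the stake by about $\log n$.

\begin{theorem}\label{thm:weak}
Let $0\le L\le1$, $a\in(0,1/3]$, and let $k\ge1$ be an integer. Put $e_k=\min\{L^k,4/(k+3)\}$ and $\lambda=\min\{L,1-1/k\}$, with $0^0=1$.
\begin{enumerate}
\item[(a)] If $\eps>e_k$, then $\displaystyle c^*\le\frac1a\Big(1+\frac{4k^2\ln(2n+2)}{(\eps-e_k)^2}\Big)^k$.
\item[(b)] If $\eps<\frac14(1-\lambda)\lambda^{k-1}$, then $\displaystyle c^*\ge\rho^*\ge\Big\lfloor\frac{\ln n}{k\ln(4k)}\Big\rfloor^k-1$.
\end{enumerate}
\end{theorem}

Fix $L$, $a$ and a small $\eps$, and let $n\to\infty$. For $0<L<1$, the best choices of $k$ in (a) and (b) are both $\log(1/\eps)/\log(1/L)+O_L(1)$. For $L=1$, both are $\Theta(1/\eps)$, because $(1-\lambda)\lambda^{k-1}\ge1/(ek)$. Sometimes the two choices coincide: if $L<1/5$, $k\ge2$ and $L^k<\eps<\frac14(1-L)L^{k-1}$, then $c^*=\Theta((\log n)^k)$.

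\begin{proof}[Proof of (a)]
We ask the expert to carry out an iteration, and we audit one of its steps.

Fix $z_0\in\Delta$ and consider $z_j=\mu_jz_0+(1-\mu_j)\phi(z_{j-1})$. With $\mu_j=0$, we have $\|\phi(z_k)-z_k\|\le L^k$. The choice $\mu_j=2/(j+2)$ is Halpern's iteration, whose analysis is standard \citep{halpern,sabach}. The increments $d_j=\|z_j-z_{j-1}\|$ satisfy
\[
d_1\le\tfrac13,\qquad d_{j+1}\le\mu_j-\mu_{j+1}+(1-\mu_j)d_j.
\]
Induction gives $d_j\le\mu_j$, so $\|\phi(z_k)-z_k\|\le\mu_{k+1}+d_{k+1}\le4/(k+3)$. Use whichever weights give the bound $e_k$.

A message is a list $(q_1,\dots,q_k)\in\Delta^k$. It determines $p_0=z_0$ and $p_j=\mu_jz_0+(1-\mu_j)q_j$. Let $\delta=(\eps-e_k)/(2k)$. If $\|q_j-\phi(p_{j-1})\|\le\delta$ for all $j$, then $\|p_j-z_j\|\le j\delta$ by induction, and so $p_k\in\Fix\phi$.

We score each step with
\[
S(q,x)=\ln(1+nq_x)+\frac1n\sum_{i=1}^n\ln(1+nq_i).
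\]
This takes values in $[0,R]$, where $R=\ln(2n+2)$. If $\bar u$ is the uniform distribution, Pinsker's inequality gives
\[
\E_{x\sim p}[S(p,x)-S(q,x)]=2\,\mathrm{KL}\Big(\frac{p+\bar u}2\,\Big\|\,\frac{q+\bar u}2\Big)\ge\|p-q\|^2.
\]
Define weights backward by $w_j=\delta^{-2}(1+R\sum_{i>j}w_i)$. Their sum $w$ satisfies $1+Rw=(1+R/\delta^2)^k$. With probability $aw_j/w$, publish $p_{j-1}$ and pay $(w/a)S(q_j,x)$. With the remaining probability $1-a$, publish $p_k$ and pay nothing. The stake is at most $Rw/a$, and the expected reward is $\sum_jw_j\E_{x\sim\phi(p_{j-1})}S(q_j,x)$.

Suppose that $\|q_j-\phi(p_{j-1})\|>\delta$ for some $j$. Replacing $q_j$ by $\phi(p_{j-1})$ leaves the earlier terms unchanged, gains at least $w_j\delta^2$ in term $j$, and loses at most $R\sum_{i>j}w_i$ in the later terms. The net gain is at least $1$, so the rule is incentive-compatible.
\end{proof}

\begin{proof}[Proof of (b)]
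We construct a martingale that runs like a counter with $k$ digits. Let $b=4k$ and $D+1=\lfloor\ln n/(k\ln b)\rfloor$. We may assume $D\ge1$. Put $\tau_j=(1-\lambda)\lambda^{j-1}$.

\emph{Outcomes.} We use disjoint complete $b$-ary trees of depth $D$, arranged in $k$ levels. Level $1$ has one tree. Every node of a tree at level $j<k$ \emph{owns} a separate tree at level $j+1$. The leaves of all these trees are outcomes, and one further outcome is called the sink. Each tree has at most $2b^D$ nodes, so we use at most $(2b^D)^k+1\le b^{(D+1)k}\le n$ outcomes. Identify each node $S$ with the set of leaves below it in its own tree.

\emph{Models.} A state marks one node in each tree. The \emph{output} of a tree is the uniform distribution on its marked node. To a node $S$ at level $j<k$ assign the interval
\[
I_S=\Big(\frac{\tau_j}{b|S|},\ \frac{\tau_j}{|S|}\Big].
\]
For a given outcome $i$, the intervals $I_S$ with $S\ni i$ are disjoint. If $i\in S$ and $t\in I_S$, let $\nu(i,t)$ be the output of the tree owned by $S$. For all other pairs $(i,t)$, let $\nu(i,t)$ be the point mass on the sink. With $\nu_1$ the output of the level-$1$ tree, define
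\[
\phi(p)=(1-\lambda)\nu_1+\lambda\sum_{i=1}^n\int_0^{p_i}\nu(i,t)\,dt.
\]
Each $\nu(i,t)$ is a probability vector, so $\phi$ is a $\lambda$-Lipschitz model.

\emph{The martingale.} Initially every root is marked. Let $S_1$ be the marked node at level $1$, and let $S_{j+1}$ be the marked node in the tree owned by $S_j$. In each step, take the largest $j$ for which $S_j$ is not a leaf, and move that mark to a uniformly random child. The uniform distribution on a node is the average of those on its children, and $\phi$ is affine in the outputs. The models therefore form a martingale.

After a step at level $j$, the new nodes $S_{j+1},\dots,S_k$ are roots of untouched trees. The depths of $S_1,\dots,S_k$ thus count in base $D+1$, and there are $(D+1)^k-1$ steps.

\emph{Each step forces a new forecast.} Let $p\in\Fix\phi$, and let $m_j$ be the mass that $\phi(p)$ puts on $S_j$. This mass is spread uniformly over $S_j$. Define
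\[
h_j(p)=\sum_{i\in S_j}\operatorname{length}\big([0,p_i]\cap I_{S_j}\big)\qquad(j<k).
\]
Then $m_1=\tau_1$ and $m_{j+1}=\lambda h_j(p)\le\tau_{j+1}$. The numbers $\eps_j=\sum_{i\in S_j}(\phi(p)_i-p_i)_+$ have sum at most $\eps$, and
\[
h_j(p)\ge h_j(\phi(p))-\eps_j\ge m_j-\tau_j/b-\eps_j.
\]
By induction, $m_j\ge\tau_j(1-(j-1)/b)-\sum_{i<j}\eps_i$. A step at level $j$ therefore moves $\phi(p)$ by
\[
m_j(1-1/b)\ge\tau_j(1-j/b)-\eps\ge\tfrac34\tau_k-\eps>2\eps.
\]
So $p$ is not accurate for the next model, and Lemma~\ref{lem:mart} applies.
\end{proof}

\section{Audited Scoring Rules with Optimal Stakes}

\subsection{Three or More Outcomes}

To match Theorem~\ref{thm:lower}, we ask the expert for the whole model. Scoring its values separately on a fine grid would cost an extra factor of $1/\eps$. We avoid this by scoring differences between nearby values, which the Lipschitz condition keeps small.

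\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that, for all $L\ge1$ and $a\in(0,1/3]$,
\[
c^*\le\frac1a\Big(\frac{CL}{\eps}\Big)^n\quad(n\ge3),\qquad
\rho^*\le\Big(\frac{CL}{\eps}\Big)^{n-1}\quad(n\ge4).
\]
One rule attains both bounds, and under it reporting the true model is exactly optimal.
\end{theorem}

\begin{proof}
Choose the integer $J$ with $4L/\eps\le2^J<8L/\eps$. For $0\le j\le J$, take a $2^{-j}$-net $\mathcal N_j$ of $\Delta$, with $\mathcal N_0$ a single point. The usual volume argument allows $|\mathcal N_j|\le(3\cdot2^j)^{n-1}$. For $z\in\mathcal N_j$ with $j\ge1$, choose a parent $z^-\in\mathcal N_{j-1}$ within distance $2^{1-j}$, and put $D_{j,z}\phi=\phi(z)-\phi(z^-)$. For $j=0$, put $D_{0,z}\phi=\phi(z)$. If $\phi\in\Phi_L$, then $\|D_{j,z}\phi\|_1\le4L2^{-j}$. Define the bilinear form
\[
Q(\psi,\phi)=\sum_{j=0}^Jw_j\sum_{z\in\mathcal N_j}\langle D_{j,z}\psi,D_{j,z}\phi\rangle,\qquad w_j=\frac{3n}{\eps^2}\Big(\frac32\Big)^{J-j}.
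\]

A message is a model $\psi\in\Phi_L$. Collecting terms, write $2Q(\psi,\phi)=\sum_z\langle g_z,\phi(z)\rangle$, where $z$ ranges over all net points and $g_z\in\R^n$ depends only on $\psi$. Let $G_z$ be the largest absolute entry of $g_z$. For $n\ge3$, summing a geometric series gives
\[
\sum_zG_z\le G:=16L\sum_jw_j|\mathcal N_j|2^{-j}\le192\,Ln\,3^{n-1}\eps^{-2}\,2^{J(n-2)}.
\]

With probability $aG_z/G$, the user publishes $z$ and pays $(g_z)_x\,G/(aG_z)$. Otherwise, the user picks a fixed point of $\psi$ and publishes a nearest point $q\in\mathcal N_J$, so that $\|\psi(q)-q\|\le(L+1)2^{-J}\le\eps/2$. In every case, the expert is also charged $Q(\psi,\psi)\in[0,G/2]$. The stake is at most $3G/a$, as required, and
\[
r_\phi(\psi)=2Q(\psi,\phi)-Q(\psi,\psi)=Q(\phi,\phi)-Q(\phi-\psi,\phi-\psi).
\]
Thus $\psi=\phi$ is optimal and $V(\phi)=Q(\phi,\phi)$.

Suppose that $r_\phi(\psi)>V(\phi)-1$. Telescoping along the ancestors of $q$ and applying the Cauchy--Schwarz inequality,
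\[
\|\phi(q)-\psi(q)\|_2^2\le\Big(\sum_j\frac1{w_j}\Big)Q(\phi-\psi,\phi-\psi)\le\frac{\eps^2}{n}.
\]
Hence $\|\phi(q)-\psi(q)\|\le\eps/2$ and $q\in\Fix\phi$. The rule is therefore incentive-compatible. Finally, for $n\ge4$,
\[
0\le V(\phi)\le16L^2\sum_jw_j|\mathcal N_j|4^{-j}\le192\,L^2n\,3^{n-1}\eps^{-2}\,2^{J(n-3)},
\]
which gives the bound on the rent.
\end{proof}

Under this rule, the expected reward does not depend on which fixed point the user selects. The payments therefore give the expert no reason to favor one self-fulfilling prophecy over another.

\subsection{Two Outcomes}

Binary prediction is exceptional: audits can be dispensed with, at a price exponential in $1/\eps$.

\begin{proposition}\label{prop:binary}
Let $n=2$, $L\ge1$, $a\in[0,1/3]$ and $\eps\le1/40$. With $N=\lfloor1/(10\eps)\rfloor$ and $M=4(L+1)/\eps$,
\[
\frac{N/2-1}{20a\eps+2^{-\lfloor N/4\rfloor}}\;\le\;c^*\;\le\;\min\Big\{\frac{4(L+1)}{a\eps^2},\ 2(M+1)e^M\Big\}.
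\]
\end{proposition}

In particular, $c^*=\Theta_L(\eps^{-2}/a)$ unless $a$ is exponentially small in $1/\eps$.

\begin{proof}
Identify $\Delta$ with $[0,1]$, let $x\in\{0,1\}$, and put $v(q)=\phi(q)-q$. This function is $(L+1)$-Lipschitz. In both upper bounds, the message is a forecast $q$.

For the first, integrate the forecast error, as in \citet{osband}. Let $w=2(L+1)/\eps^2$. With probability $a$, publish a uniform $z\in[0,1]$ and pay $(w/a)(x-z)\mathbf 1\{z\le q\}$. Otherwise publish $q$ and pay nothing. Then $r_\phi(q)=w\int_0^qv$. If $|v(q)|>\eps$, moving $q$ toward $\phi(q)$ by $\eps/(L+1)$ gains at least $1$.

For the second, use the exponential rule of \citet{oesterheld}: publish $q$ and pay $e^{Mq}(1+M(x-q))$. Then $r_\phi(q)=e^{Mq}(1+Mv(q))$, which is at least $1$ at a fixed point. If $v(q)<-\eps$, then $r_\phi(q)<0$. If $v(q)>\eps$, then $q'=q+2/M\le1$ satisfies $v(q')\ge v(q)/2$, so $r_\phi(q')\ge e^2r_\phi(q)/2\ge r_\phi(q)+1$.

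For the lower bound, take an incentive-compatible rule with $c<\infty$. For $0\le i\le N$, let $V_i$ be the value of $V$ at the constant model $10\eps i$, and let $d_i=V_{i+1}-V_i\in[-c,c]$ for $i<N$. Lemma~\ref{lem:mart}, applied to one symmetric step, gives $d_i-d_{i-1}\ge2$.

Fix $0<i<N$ and let $p=10\eps i$. Let $\psi$ equal $p-10\eps$ on $[0,p-6\eps]$, equal $p-5\eps$ on $[p-\eps,1]$, and be linear in between. It is $1$-Lipschitz and equals $p-10\eps$ on $\Fix\psi$. Lemma~\ref{lem:audit} gives $V(\psi)\le V_{i-1}+5ac\eps$. The model $\frac23\psi+\frac13(p+10\eps)$ equals $p$ on $[p-\eps,p+\eps]$ and is everywhere within $10\eps/3$ of $p$. By Lemma~\ref{lem:audit} and convexity,
\[
V_i\le\tfrac23(V_{i-1}+5ac\eps)+\tfrac13V_{i+1}+\tfrac{10}3ac\eps.
\]
With $s=20ac\eps$, this says $d_i-s\ge2(d_{i-1}-s)$. Hence $d_i\le s+c2^{-(N-1-i)}$. The mirrored argument gives $-d_i\le s+c2^{-i}$. For $i=\lfloor N/4\rfloor$, we obtain
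\[
N-2\le d_{N-1-i}-d_i\le2s+2c2^{-i},
\]
which is the claim.
\end{proof}

\section{Related Work}

Fixed points as correct public predictions go back to \citet{grunberg}, and \citet{perdomo} developed performative prediction in machine learning. Our question about the size of the fine comes from \citet{chan}. The closest results are those of \citet{oesterheld}, who study proper scoring rules without audits. They show that exponential rules are arbitrarily accurate for two outcomes, that exponentially varying incentives are then necessary, and that no proper rule is arbitrarily accurate for three outcomes. Their impossibility holds for every $L>0$. We allow arbitrary messages, payments and randomization, under which accuracy is attainable for every $L$, and determine its cost.

Randomization with inverse-probability weights, which our upper bounds use, was introduced for conditional forecasts by \citet{chenkash}. Other remedies use resources that our user lacks: withholding the forecast \citep{armstrong}, several observations \citep{boeken}, or a competing expert \citep{hudson}. \citet{boutilier} and \citet{cowgill} study the cost of eliciting forecasts from experts with outside interests. The margin in Definition~\ref{def:ic} is analogous to the reward gap of rational proofs, where geometric weights are also used to chain scoring rules \citep{azar,guo}. Lemma~\ref{lem:mart} adapts the classical use of martingales to bound uniform convexity \citep{pisier}.

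Hiding a fixed point at the end of a long tube is due to \citet{hpv}. \citet{rubinstein} used error-correcting codes, changed one block at a time, to embed such paths in high dimension. Our construction borrows both ideas. \citet{anagnostides} use the former, together with the damping that appears in our $\phi_v$, to show a computational threshold for performative stability near $L=1$. In our setting the expert already knows the model, so there is no search to perform. The exponents also differ. For fixed $n\ge3$, an approximate fixed point in dimension $n-1$ can be found with $O(\eps^{-(n-2)})$ exact queries \citep{chendeng}, whereas our martingale forces $\Omega(\eps^{-(n-1)})$ changes of forecast. The randomly displaced tube supplies this longer martingale, and the return step in Theorem~\ref{thm:lower} supplies the further factor $1/(a\eps)$.

\section{Conclusion}

We determined the cost of honest performative forecasts when the auditor does not know the truth. For $L>1$ and $n\ge3$, the product of the audit probability and the optimal stake is $\Theta(1/\eps)^n$. For $L\le1$, the optimal stake is a power of $\log n$ whose exponent follows the length of a fixed-point iteration. For a single expert and a single event with many outcomes, amplification is thus what separates polylogarithmic from exponential cost.

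The results have limits. First, they concern the worst case over Lipschitz models, and parametric or smoother classes may be cheaper. Second, the exponent at $L=1$ is determined only up to a constant factor, and our matching bound on the rent requires $n\ge4$. Third, we assume a risk-neutral expert who knows the model, and a user who can commit to publishing an occasional inaccurate forecast.

\appendix
\section{Appendix}
\subsection{Omitted Proofs}\label{app}

We prove Proposition~\ref{prop:fields} in three stages: a long curve in $\R^d$, a longer track in $K$, and a random tube around the track. All constants are independent of $d$ and $H$. We write $\clip(t)=\min\{1,\max\{0,t\}\}$. The all-ones vector $\mathbf 1\in\R^d$ has $|\mathbf 1|=1$.

\begin{lemma}\label{lem:curve}
Let $A=10^7$. For all $d\ge1$ and $H\ge A$, there are $\ell\ge(H/A)^d$ and a curve $\beta:[0,\ell]\to[1,H-1]^d$ with
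\[
\min\{|s-t|,100\}\le|\beta(s)-\beta(t)|\le A|s-t|.
\]
\end{lemma}

\begin{proof}
Let $M=\lfloor(H-2)/(2\cdot10^6)\rfloor\ge\max\{2,H/A\}$. It suffices to find $\beta_0:[0,M^d-1]\to[0,2M]^d$ with
\begin{equation}\label{eq:beta0}
10^{-4}\min\{|s-t|,1\}\le|\beta_0(s)-\beta_0(t)|\le3|s-t|.
\end{equation}
We then take $\beta(s)=\mathbf 1+10^6\beta_0(s/100)$ and $\ell=100(M^d-1)$.

Let $\alpha(0),\dots,\alpha(M^d-1)$ be a Hamiltonian path in the grid $\{0,\dots,M-1\}^d$, and interpolate linearly. Disjoint grid edges are at $\ell_1$-distance at least $1$, so
\[
\min\{|s-t|,1\}/d\le|\alpha(s)-\alpha(t)|\le|s-t|/d.
\]
For $d\le10^4$, take $\beta_0=\alpha$. From now on, let $d>10^4$.

Let $k=\lfloor d/3\rfloor\ge d/4$. We choose words $\omega_i\in\{0,1\}^k$ so that $\omega_i$ and $\omega_j$ differ in at least $k/4$ places whenever $i\ne j$ and $|\alpha(i)-\alpha(j)|\le1/400$. This can be done greedily. Indeed, the number of integer vectors of $\ell_1$-norm at most $d/400$ is at most
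\[
e^{5d/400}\Big(\sum_{r\in\mathbb Z}e^{-5|r|}\Big)^d<e^{d/32},
\]
and by Hoeffding's inequality each earlier word excludes a fraction at most $e^{-k/8}\le e^{-d/32}$ of all words.

Define $w(t)\in[0,1]^d$ as follows. At an integer $i$, it consists of three blocks equal to $\omega_i$, padded with zeros. During the $r$th third of $[i,i+1]$, block $r$ moves linearly from $\omega_i$ to $\omega_{i+1}$. The speed of $w$ lies between $3/16$ and $1$. Put $\beta_0=2\alpha+w$. The upper bound in \eqref{eq:beta0} is immediate. For the lower bound, let $s<t$ with $s\in[i,i+1]$ and $t\in[j,j+1]$.

Suppose first that $|\alpha(i)-\alpha(j)|>1/800$. We have $|2r+\xi|\ge|r|$ for every integer $r$ and every $\xi\in[-1,1]$. Applying this in each coordinate gives
\[
|\beta_0(s)-\beta_0(t)|\ge|\alpha(i)-\alpha(j)|-4/d\ge10^{-4}.
\]

Otherwise, the grid points with indices $i,i+1,j,j+1$ are all within $1/400$ of one another. We claim that $|w(s)-w(t)|\ge\min\{t-s,1\}/16$. If three consecutive thirds cover $[s,t]$, then different blocks move in different thirds, and the distance is at least $3(t-s)/16$. If not, some block is at rest in the thirds containing $s$ and $t$ but moves in between. At times $s$ and $t$ it holds words with different indices from $\{i,i+1,j,j+1\}$, so it contributes at least $1/16$. This proves the claim. Since $2|\alpha(s)-\alpha(t)|\le\min\{t-s,1\}/200$ in this case, \eqref{eq:beta0} follows.
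\end{proof}

The next lemma provides the track, together with a horizontal displacement $F$ whose size controls the distance to it.

\begin{lemma}\label{lem:track}
There is an absolute integer $\Lambda\ge200$ such that, for all $d\ge1$ and $H\ge\Lambda$, there are $T\ge(H/\Lambda)^{d+1}$, a curve $\gamma:[0,T]\to K$, and a $\Lambda$-Lipschitz map $F:K\to\R^d$ with $|F|\le\Lambda$, satisfying the following. Here $z=(u,y)$ and $D(z)=\min_t|z-\gamma(t)|$.
\begin{enumerate}
\item[(a)] $\min\{|t-t'|,100\}\le|\gamma(t)-\gamma(t')|\le\Lambda|t-t'|$. For $t\le100$, we have $\gamma(t)=(H-t,y_0)$ with $y_0$ fixed. For $t\ge100$, the height of $\gamma(t)$ lies in $[100,H-100]$.
\item[(b)] Always $y+F(z)\in[0,H]^d$. If $D(z)\le4$, then $y+F(z)\in[1,H-1]^d$.
\item[(c)] If $|z-\gamma(t)|\le1$ for some $t\le T-4$, then $D(z)\le\Lambda|F(z)|$.
\item[(d)] If $u\ge H-1$, then $|F(z)|=\min\{|y-y_0|,10\}$.
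\end{enumerate}
\end{lemma}

\begin{proof}
Assume $H\ge400A$ and take $\beta$ from Lemma~\ref{lem:curve}.

\emph{The track.} In the $(u,s)$-plane with the $\ell_1$-norm, define a unit-speed polygonal line $\Gamma(t)=(U(t),S(t))$, $t\in\R$. For $t\le H-100$, let $\Gamma(t)=(H-t,100)$. After that, $\Gamma$ repeats four moves forever: increase $s$ by $100$, rise to height $H-100$, increase $s$ by $100$, and descend to height $100$. Nonadjacent segments are at least $100$ apart, so
\begin{equation}\label{eq:Gamma}
|\Gamma(t)-\Gamma(t')|\ge\min\{|t-t'|,100\}.
\end{equation}
Let $T$ be the time at which the vertical segment on $s=100(\lfloor\ell/100\rfloor-1)$ ends. Then $S(t)\in[100,\ell-100]$ on $[0,T]$, and $T\ge\ell H/400\ge(H/(400A))^{d+1}$. The curve $\gamma(t)=(U(t),\beta(S(t)))$ satisfies (a), with $y_0=\beta(100)$.

The line $\Gamma$ divides the plane into two regions. Let $\zeta$ be the signed distance to $\Gamma$, truncated to $[-40,40]$ and positive on the region containing $\{s<100\}$. It is $1$-Lipschitz, and
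\begin{equation}\label{eq:top}
\zeta(u,s)=100-s\qquad\text{if }u\ge H-2\text{ and }|s-100|\le40.
\end{equation}

\emph{A coordinate along $\beta$.} Let $r(y)$ be the distance from $y$ to the curve $\beta$. For $r(y)\le5$, define
\[
\sigma(y)=\min\{s+2|y-\beta(s)|:\ s\in[0,\ell],\ |y-\beta(s)|\le50\}.
\]
Suppose that $e=|y-\beta(s_0)|\le5$ for some $s_0\in[0,\ell]$. Every admissible $s$ has $|\beta(s)-\beta(s_0)|\le55$, and hence $|s-s_0|\le|y-\beta(s)|+e$. Its objective value is therefore at least $s_0-e+|y-\beta(s)|$, while that of $s_0$ is $s_0+2e$. It follows that
\begin{equation}\label{eq:sigma}
|\sigma(y)-s_0|\le2|y-\beta(s_0)|,
\end{equation}
and that a minimizer has $|y-\beta(s)|\le15$. A minimizer for $y$ thus remains admissible for every $y'$ with $|y-y'|\le1$. So $|\sigma(y)-\sigma(y')|\le2|y-y'|$ for all such pairs in the domain of $\sigma$.

\emph{The displacement.} Extend $\beta$ by constants outside $[0,\ell]$, and define
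\begin{align*}
G(u,y)&=\clip(5-r(y))\,\Big[\beta\big(\sigma(y)+\zeta(u,\sigma(y))\big)-y\Big],\\
G_0(y)&=\frac{10\,(y_0-y)}{\max\{10,|y_0-y|\}},\\
F(u,y)&=\chi(u)G_0(y)+(1-\chi(u))G(u,y),\qquad\chi(u)=\clip(u-H+2),
\end{align*}
where $G=0$ if $r(y)>5$. By \eqref{eq:sigma}, the bracket has norm at most $55A$. It is $5A$-Lipschitz on pairs of points of its domain at distance at most $1$. Since $K$ is convex, $G$ is $60A$-Lipschitz. The map $G_0$ is $2$-Lipschitz and bounded by $10$. So $F$ is bounded and Lipschitz with absolute constants, and we choose $\Lambda\ge400A$ above both. Property (d) is immediate. Also, $y+F(z)$ is a convex combination of $y$ and points of $\beta$, which gives the first part of (b).

Suppose that $D(z)\le4$. Then $r(y)\le4$. If moreover $u>H-2$, then $|y-y_0|\le4$ by (a), and \eqref{eq:top} and \eqref{eq:sigma} give $G(z)=y_0-y=G_0(y)$. So, at any height,
\[
y+F(z)=\beta(s_0),\qquad\text{where } s_0=\sigma(y)+\zeta(u,\sigma(y)).
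\]
This completes (b). Note that $s_0\in[0,\ell]$, since by \eqref{eq:sigma} $\sigma(y)$ is within $8$ of $[100,\ell-100]$.

For (c), let $e=|F(z)|=|y-\beta(s_0)|$. We may assume $e\le1$, since $D(z)\le1$. By \eqref{eq:sigma},
\[
|\zeta(u,\sigma(y))|=|s_0-\sigma(y)|\le2e.
\]
Thus $(u,\sigma(y))$ is within $2e$ of some $\Gamma(t')$, and we can take $t'\ge0$ because $u\le H$. By \eqref{eq:sigma}, the same point is within $2$ of $\Gamma(t)$. Then \eqref{eq:Gamma} gives $t'\le t+4\le T$. Consequently,
\[
D(z)\le|u-U(t')|+|y-\beta(s_0)|+A|s_0-S(t')|\le3e+4Ae\le\Lambda e.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fields}]
Assume $H\ge20\Lambda$ and apply Lemma~\ref{lem:track}, so that $T\ge400$. Below, (a)--(d) refer to that lemma. Put $\lambda=1/(600\Lambda^2)$ and $\eta=\lambda/10$.

\emph{The random field.} For each $s\in(20,T]\cap\Lambda^{-1}\mathbb Z$, draw $\xi_s$ independently and uniformly from $\{0,2\lambda,4\lambda,6\lambda\}$. Let
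\[
Y(z)=\sum_s\xi_s\clip\big(4-|z-\gamma(s)|\big).
\]
By (a), at most $8\Lambda$ of the coefficients are nonzero at any $z$. Hence $0\le Y\le0.08/\Lambda$, and $Y$ is $1$-Lipschitz. Define $v^\xi=(h^\xi,F^\xi)$ by
\[
F^\xi(z)=F(z)+Y(z)\mathbf 1,\qquad
h^\xi(z)=\min\Big\{1,\ H-u,\ -1+2D(z)+\frac{2|F^\xi(z)|}{\lambda}\Big\}.
\]
We have $y+F^\xi(z)\in[0,H]^d$ by (b). Also $h^\xi\in[-1,1]$ and $u+h^\xi\le H$. If $h^\xi(z)<0$, then $D(z)<1/2$, so $u\ge99$. Thus $v^\xi$ is a field. It is $B$-regular for an absolute constant $B$, which we take to be at least $20\Lambda$.

For $t\in[20,T]$, let $\bar v_t$ be the conditional expectation of $v^\xi$ given $(\xi_s)_{s\le t}$. These fields form a martingale, $\bar v_{20}$ is deterministic, and each satisfies (i).

\emph{Ahead of time $t$, the field points upward.} We claim that
\begin{equation}\label{eq:ahead}
|z-\gamma(t')|<1\text{ and }t'\ge t+1\quad\Longrightarrow\quad\bar v_t(z)\text{ has vertical component at least }\tfrac12.
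\end{equation}
Choose an index $s\in(t'-1/\Lambda,t']$. Then $s>t$ and $|z-\gamma(s)|<2$, so $\xi_s$ is unrevealed and has coefficient $1$ in $Y(z)$. Fix all the other variables. The four possible values of $F^\xi(z)$ are at least $2\lambda$ apart, so at most one has norm below $\lambda$. For the others $h^\xi(z)=1$, because $u\le H-20$. The mean of $h^\xi(z)$ is thus at least $3/4-1/4$, which proves \eqref{eq:ahead}.

\emph{Locating the approximate zeros.} We next show that
\begin{equation}\label{eq:locate}
z\in Z(\bar v_t)\quad\Longrightarrow\quad|z-\gamma(t')|<1\text{ for some }t'\in(t-5,t+1)\cap[0,T].
\end{equation}
Let $z\in Z(\bar v_t)$, and suppose first that $D(z)\ge1$. Then $h^\xi(z)=\min\{1,H-u\}$ for every $\xi$, so $u\ge H-\eta$. At this height $Y(z)=0$, and (d) gives $|y-y_0|\le\eta$. But then $D(z)\le2\eta$, a contradiction.

So $|z-\gamma(t')|<1$ for some $t'$, and $t'<t+1$ by \eqref{eq:ahead}. Suppose that $t'\le t-5$. By (a), every index with a nonzero coefficient in $Y(z)$ satisfies $s<t'+5\le t$. Hence $\bar v_t(z)=v^\xi(z)$. This gives $|F^\xi(z)|\le\eta$, and so $|F(z)|\le\eta+0.08/\Lambda\le0.1/\Lambda$. By (c), $D(z)\le0.1$. Then $h^\xi(z)\le-1+0.2+0.2$, which contradicts $z\in Z(\bar v_t)$. This proves \eqref{eq:locate}.

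\emph{Conclusion.} Let $v_i=\bar v_{20+10i}$ for $0\le i\le N$, where
\[
N=\lfloor(T-20)/10\rfloor\ge T/20\ge(H/B)^{d+1}.
\]
By \eqref{eq:locate} and (a), each $Z(v_i)$ has diameter at most $6\Lambda+2\le B$. The parameters $t'$ belonging to consecutive fields differ by more than $4$, so the corresponding points of $\gamma$ are more than $4$ apart. This proves (ii). For $v_N$ we have $t'>T-15\ge100$, so (a) gives (iv).

Finally, let $z$ have height at most $H-30$. If $D(z)\ge1$, then $h^\xi(z)=1$ for every $\xi$. Otherwise $|z-\gamma(t')|<1$ for some $t'>29$, and \eqref{eq:ahead} applies with $t=20$. This proves (iii).
\end{proof}

\end{document}
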